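# Training Deep ReLU Networks to Global Optimality: The Exponent Is the Number of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor in the exponent, the time needed to train a deep neural network (DNN) with rectified linear units (ReLU) to global optimality. A fixed fully connected architecture with $W$ weights can be trained on $D$ data points in time $D^{W+1}$, up to a polynomial in the bit length. We prove that, under the Exponential Time Hypothesis, time $D^{cW}$ is necessary, where $c>0$ is an absolute constant. The lower bound holds for each architecture separately and at every depth. For the squared loss it covers all networks with at least two inputs and at least two hidden layers, each of width at least three. When the input dimension and all widths are at least 27, it holds even for deciding whether binary labels can be fitted without error, and so rules out every multiplicative approximation. For example, with two inputs and $k\ge2$ hidden layers of width $w\ge3$, the best possible exponent is $\Theta(kw^2)$. The proofs rest on a dimension argument from semialgebraic geometry, by which finitely many data points confine all competing networks to a neighbourhood of a generic one.

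## 1 Introduction

Training a neural network means choosing an architecture and then searching for weights that fit a sample. This search has been known to be intractable in general since the work of Blum and Rivest (1992). Such results concern families of architectures that grow with the input. They do not say what it costs to train a given architecture as the data set grows, or which features of the architecture set that cost.

Arora, Basu, Mianjy and Mukherjee (2018) gave an upper bound for one hidden layer. With $n$ inputs and $w$ hidden ReLUs, their algorithm finds a global optimum in time $2^wD^{nw}\,\mathrm{poly}(D,n,w)$. They asked whether the dependence on network size can be removed in fixed dimension, and singled out two or more hidden layers as the harder problem. The questions about expressive power raised by their paper have since seen much progress (Safran, 2026; Brunck et al., 2026). Less is known about training deep networks. Froese, Hertrich and Niedermeier (2022) proved that one neuron needs exponent $\Omega(n)$. They left deeper networks open, expecting that a proof would need a much better understanding of the functions those networks compute.

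We show that the exponent is proportional to the number of weights, however these are distributed among the layers. No description of the function class is needed, because a bound on its dimension suffices. Section 2 gives the algorithm, which uses standard tools. Section 3 contains the main results, the matching lower bounds. Full proofs are in the appendices.

### 1.1 Notation and Definitions

Let $\sigma(z)=\max\{0,z\}$, applied entrywise to vectors, and let $[M]=\{1,\dots,M\}$.

**Definition 1 (ReLU DNNs).** An *architecture* is a tuple $A=(w_0,\dots,w_k)$, with input dimension $n=w_0$ and $k$ hidden layers. A parameter vector $\theta\in\Theta$ specifies affine maps $T_i:\mathbb R^{w_{i-1}}\to\mathbb R^{w_i}$ for $i\le k$ and a linear map $T_{k+1}:\mathbb R^{w_k}\to\mathbb R$. Put
$$a_0(x)=x,\qquad a_i(x)=\sigma(T_i a_{i-1}(x)),\qquad f_\theta(x)=T_{k+1}a_k(x).$$
The *number of weights*, not counting biases, is $W=w_0w_1+\dots+w_{k-1}w_k+w_k$.

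We write $z_\nu(x)$ for the preactivation of a hidden neuron $\nu$. The neuron is *active* at $x$ if $z_\nu(x)>0$, and *vanishes* there if $z_\nu(x)=0$. A *frozen* network is obtained by replacing each ReLU with the identity or with zero. Its preactivations are affine in $x$ and polynomial in $\theta$. Differentials such as $dz_\nu(x)$ are taken with respect to $\theta$.

**Definition 2 (Training exponent).** An instance of empirical risk minimization consists of rational data $(x_i,y_i)_{i=1}^D$ and a rational threshold $T$. The question is whether some $\theta$ satisfies
$$\mathcal R(\theta):=\sum_{i=1}^D\ell(f_\theta(x_i),y_i)\le T. \tag{1}$$
Let $L\ge\log_2D$ bound the bit length of each input number, with all numbers written over a common denominator. The *exponent* of a problem is the infimum of all $e$ for which it is solvable in time $D^e\,\mathrm{poly}(L)$. We write $e_{\rm sq}(A)$ for the exponent of (1) with the squared loss $(f-y)^2$, and $e_{\rm hinge}(A)$ for the hinge loss $\sigma(1-yf)$.

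**Definition 3 (Separability).** Data with labels $\pm1$ are *separable by $A$* if some $\theta$ has $y_if_\theta(x_i)>0$ for all $i$. The exponent of deciding this is $e_{\rm sep}(A)$.

Separability means zero hinge loss, so $e_{\rm sep}\le e_{\rm hinge}$. All three exponents are at least 1, since one label can change the answer. Throughout, $A$ is fixed. Algorithms, polynomials and the constants in our error estimates may depend on it. Constants that multiply $W$ in an exponent are absolute.

The Exponential Time Hypothesis (ETH) enters through one consequence of the sparsification lemma (Impagliazzo, Paturi and Zane, 2001) and the textbook reductions. There is a $c_0>0$ such that neither 3-Colouring on $r$ vertices nor Subset Sum on $r$ integers of $O(r)$ bits is solvable in time $O(2^{c_0r})$.

## 2 Training ReLU DNNs of any depth to global optimality

**Theorem 2.1.** For every architecture, $e_{\rm sq}(A)\le W-w_k+1$ and $e_{\rm hinge}(A)\le W+1$. Within the same time one can find a global minimizer of $\mathcal R$, with algebraic coordinates, whenever one exists.

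**Proof sketch.** Rescaling removes one parameter per hidden neuron, which leaves $W$ parameters. The data cut this space into $O(D^W)$ sets, on each of which the risk is a polynomial. Each set contributes boundedly many candidates, and we test them all. See Appendix A.

For $k=1$ and the squared loss, the exponent is $nw+1$, in line with Arora et al. (2018). Treating a fixed architecture by real algebraic geometry is an old idea (Koiran, 1994; Goldberg and Jerrum, 1995). For bounded weights and additive error, Bienstock, Muñoz and Pokutta (2018) also obtain an exponent linear in the number of parameters. We record Theorem 2.1 as the bound to be matched.

## 3 Lower bounds for every architecture

The difficult direction of a reduction is to show that every network fitting the data encodes a solution. A deep network might fit the data in ways unrelated to the intended one. We deal with this first.

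### 3.1 Finitely many points determine a generic network

**Lemma 3.1 (Rigidity).** Let $B\subseteq\mathbb R^d$ be open and nonempty, and let $t\mapsto\theta(t)$ be a continuous map from $B$ to $\Theta$. Let $Z\subseteq\mathbb R^d\times\Theta$ be semialgebraic of dimension at most $d$. Then there are a nonempty open set $B'\subseteq B$, a finite set $X\subset\mathbb Q^n$ and a number $\eta>0$ with the following properties, for all $t^0,t\in B'$ and all $(t,\theta')\in Z$.

1. If $|f_{\theta'}-f_{\theta(t^0)}|\le\eta$ on $X$, then $f_{\theta'}=f_{\theta(t)}$ on $\mathbb R^n$.
2. If $f_{\theta'}\,f_{\theta(t^0)}\ge0$ on $X$, then $f_{\theta'}\,f_{\theta(t)}\ge0$ on $\mathbb R^n$.

The proof is in Appendix D. In our applications $t$ is a vector of measurements of a function, such as the positions of some of its kinks. The set $Z$ pairs every normalized network with its measurements, and $\theta(t)$ is an explicit family. The dimension hypothesis holds once this family has as many degrees of freedom as the whole architecture. The lemma then reduces a question about all networks to a question about small perturbations of one.

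Related ideas appear in work on identifiability. Rolnick and Kording (2020) recover weights from the locations of kinks. Grillo and Montúfar (2026) show that an open set of parameters is determined, up to symmetry, by the function computed. Our reductions need a statement that uses finitely many points, tolerates errors, and applies when only signs are observed.

### 3.2 The squared loss

**Theorem 3.2.** Assume ETH. There is an absolute constant $c>0$ such that every architecture with $k\ge2$, $n\ge2$ and $w_1,\dots,w_k\ge3$ satisfies
$$cW\le e_{\rm sq}(A)\le W.$$

**Proof sketch.** We start from a composition of zigzag functions, as in the depth separations of Telgarsky (2016) and Arora et al. (2018). It has $W-w_k$ kinks that can be moved independently. Perturbing the labels near a kink rewards the network for placing it at one of $M$ prescribed positions. A few distant data points impose one linear equation involving at least $W/2$ of these positions. Reaching the threshold therefore amounts to choosing one number from each of at least $W/2$ lists so that the sum is zero. See Appendix B.

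### 3.3 Separable data

The proof of Theorem 3.2 relies on small differences in the optimal loss. For somewhat wider networks, the same exponent is needed to distinguish a perfect fit from an imperfect one.

**Theorem 3.3.** Assume ETH. There is an absolute constant $c>0$ such that every architecture with $w_0,\dots,w_k\ge27$, of any depth, satisfies
$$cW\le e_{\rm sep}(A)\le e_{\rm hinge}(A)\le W+1.$$
The lower bound holds for bounded data with $L=O(\log D)$. It also holds under the promise that separable data can be separated with bounded parameters and margin $\Omega(D^{-4})$.

**Proof sketch.** We build a network whose input is a polynomial and whose neurons evaluate it at different points. By choosing the roots of the polynomial, a data point can bring any nine neurons, in any layers, to their thresholds. This is the mechanism behind the neighbourliness of cyclic polytopes (Gale, 1963). It lets one data point express a disjunction of two linear inequalities on weights in unrelated parts of the network. A constant fraction of the weights then serve as variables, each storing $\Omega(\log D)$ bits. See Appendix C.

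**Corollary 3.4.** Under the hypotheses of Theorem 3.3, approximating the optimal hinge loss, or the least number of misclassified points, within any factor has exponent at least $cW$. If ETH holds for randomized algorithms, then proper PAC learning to error $\varepsilon$ takes time $(1/\varepsilon)^{\Omega(W)}$, even with noiseless labels.

Here the learner outputs rational weights, and an output value of zero counts as an error. The first claim holds because the optimum is zero on separable data and at least 1 otherwise. The second is the argument of Pitt and Valiant (1988): run the learner on the uniform distribution over the data with $\varepsilon=1/(2D)$, and check its output.

**Comparison to earlier hardness results.**

(i) For one hidden layer, Goel et al. (2021) prove NP-hardness for a single neuron. Froese et al. (2022) obtain exponent $\Omega(n)$, and Froese and Hertrich (2023) prove NP-hardness in the plane when the width grows. None of these gives an exponent that grows with width or depth. We borrow from Froese et al. (2022) the idea of encoding choices as points in convex position.

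(ii) The results of Boob, Dey and Lan (2018), Abrahamsen, Kleist and Miltzow (2021) and Bertschinger et al. (2023) concern shallow networks or networks designed by the reduction. In our theorems the architecture is prescribed, and only the data depend on the instance. For other recent work on exact training, see Brand, Ganian and Rocton (2026) and the preprint arXiv:2612.42320.

(iii) The exponent $nw$ for one hidden layer can be read as input dimension times number of neurons, or as the number of hidden weights. Only the second reading extends to deep networks. The architecture $(2,w,w)$ has $2w$ hidden neurons and exponent $\Theta(w^2)$. The architecture $(2,3,\dots,3)$ has exponent $\Theta(k)$, so depth alone also raises the exponent.

## 4 Discussion

Under ETH, enumerating activation patterns is an optimal way to train a deep ReLU network exactly, up to a constant factor in the exponent. In particular, no algorithm runs in time $\varphi(A)\,D^{o(W)}\,\mathrm{poly}(L)$ for any function $\varphi$, even with two inputs.

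We have not optimized $c$ or the number 27. The results are worst-case statements about algorithms that must use the prescribed architecture. We do not treat hidden layers of width two, one-dimensional inputs, or exact interpolation of real labels. It would be interesting to know whether the exponent is $(1-o(1))W$ for wide networks. Lemma 3.1 does not use full connectivity, so it may also help to determine the exponent of convolutional networks.

## A Exact Empirical Risk Minimization

**Proof of Theorem 2.1.** By Lemma D.1 it suffices to search each of finitely many charts of dimension $W$. Fix one.

Collect the preactivations of all frozen networks at all data points. For the hinge loss, also collect $1-y_if(x_i)$ for each frozen network $f$. This gives $O(D)$ polynomials of bounded degree in $W$ variables. They realize $O(D^W)$ sign conditions, which can be listed in time $D^{W+1}\mathrm{poly}(L)$ (Basu, Pollack and Roy, 2006, Chapter 13). For the squared loss these polynomials do not involve the output weights, so $W$ can be replaced by $W-w_k$.

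On the realization of a sign condition $s$, the risk equals a polynomial $\mathcal R_s$ of bounded degree. Let $Q_s$ be the sum of the squares of the polynomials to which $s$ assigns zero, and put
$$K_s=\{\theta:Q_s(\theta)=0,\ \mathcal R_s(\theta)\le T\}.$$
Order the chart lexicographically by $(\|\theta\|^2,\theta_1,\theta_2,\dots)$. Call $\theta\in K_s$ a *candidate* if it is the least point of $K_s$ in some neighbourhood.

Each candidate is the least point of $K_s$ in some rational ball, so there are countably many. They are defined by a first-order formula of bounded size with coefficients of $O(L)$ bits. Hence they form a finite set of bounded size, which quantifier elimination computes in time $\mathrm{poly}(L)$. We evaluate $\mathcal R$ at each candidate in time $D\,\mathrm{poly}(L)$, and accept if some value is at most $T$.

Suppose that $\{\mathcal R\le T\}$ is nonempty in this chart. It is closed, so it has a least point $\theta$. Let $s$ be the sign condition of $\theta$. Every zero of $Q_s$ near $\theta$ has sign condition $s$, so near $\theta$ we have $K_s\subseteq\{\mathcal R\le T\}$. Thus $\theta$ is a candidate.

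To find a global minimizer, drop the constraint $\mathcal R_s\le T$, put the risk first in the lexicographic order, and return the best candidate over all charts. The same argument applies. ∎

## B Lower Bound for the Squared Loss

Let $H=W-w_k$. Put $m=H$ if $n\ge3$, and $m=H-2w_1$ if $n=2$. Since $m\ge3w_1$ and $m\ge3w_k$, we have $m\ge W/2$. Slices are defined in Appendix D.

### B.1 A network with independently movable kinks

**Proposition B.1.** There are a rational $\theta^1$ with zero biases and rational points $q_1,\dots,q_H,v_0,\dots,v_{w_k}$ with the following properties.

1. Exactly one neuron vanishes at $q_j$, and $t\mapsto f_{\theta^1}(q_j+te_1)$ has a kink at $0$. No neuron vanishes at any $v_l$.
2. For $\theta$ near $\theta^1$, let $t_j(\theta)$ be the position of that kink. Let $F_l(\theta)$ be the value at $v_l$ of the network with its biases deleted. Then $t_1,\dots,t_H,F_1,\dots,F_{w_k}$ are smooth local coordinates on a slice through $\theta^1$.
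3. In these coordinates, $\partial F_0/\partial t_j\ne0$ at $\theta^1$ for at least $m$ indices $j$.

**Proof.** *Step 1: zigzags.* Layer $i$ reads two linear forms $s_{i-1},g_{i-1}$ in the outputs of the previous layer, starting with $s_0=x_1$ and $g_0=x_2$. Its preactivations are
$$s_{i-1}-j\,g_{i-1}\quad(1\le j<w_i),\qquad w_i\,g_{i-1}-s_{i-1}.$$
Let $g_i$ be the sum of the first and last outputs of layer $i$, divided by $w_i-1$. Then $g_i\ge g_{i-1}$, so every layer has an active neuron whenever $x_2>0$.

Suppose that $g_{i-1}=1$ and $s_{i-1}\in[1,w_i]$. Then $g_i=1$, and the outputs of layer $i$ form a basis of the continuous piecewise linear functions of $s_{i-1}\in[1,w_i]$ with integer breakpoints. For $i<k$, let $s_i$ be the combination that equals $0$ at odd integers and $w_{i+1}+1$ at even integers. Set all output weights to 1.

A point of the line $\{(s,1,0,\dots,0)\}$ has *itinerary* $(p_1,\dots,p_i)$, where $1\le p_l<w_l$, if $s_{l-1}\in(p_l,p_l+1)$ for all $l\le i$. By induction, each itinerary defines a nonempty open interval on which no neuron of the first $i$ layers vanishes. For $i<k$, the form $s_i$ maps this interval affinely onto $(0,w_{i+1}+1)$.

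*Step 2: probes.* Let $\nu$ be neuron $j$ of layer $i$, and write $w=w_{i-1}$. We define points $q_{\nu,1},\dots,q_{\nu,w-1}$, called probes, at which $\nu$ vanishes.

- If $i\ge2$, then $q_{\nu,p}$ has the itinerary $(1,\dots,1,p)$ of length $i-1$ and satisfies $s_{i-1}=j$.
- If $i=1$, then $q_{\nu,1}=je_1+e_2$, and $q_{\nu,p}=q_{\nu,1}+e_{p+1}$ for $p\ge2$.

At each probe, $z_\nu$ has nonzero derivative in direction $e_1$, and no other neuron of the first $i$ layers vanishes.

Choose $v_1,\dots,v_{w_k}$ with the itinerary $(1,\dots,1)$ of length $k-1$, so that no neuron vanishes and the vectors $a_k(v_l)$ are independent. The basis property in Step 1 makes this possible. Let $v_0$ be a point with itinerary $(w_1-1,\dots,w_k-1)$, translated by $e_3+\dots+e_n$. All neurons are active at $v_0$.

Put $y_p=a_{i-1}(q_{\nu,p})$ and $y_*=a_{i-1}(v_0)$. Let $E\subseteq\mathbb R^w$ be spanned by $e_1,e_w$ if $i\ge2$, and by $e_1,e_2$ if $i=1$. The map $a_{i-1}$ sends $v_1,\dots,v_{w_k}$ and all probes of later layers into $E$. Also $0\ne y_1\in E$. We claim:

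$(\ast)$ The vectors $y_2,\dots,y_{w-1}$ form a basis of $\mathbb R^w/E$, and every coordinate of $y_*$ in this basis is nonzero.

For $i=1$ this is immediate. For $i\ge2$, let $\rho_p\in(p,p+1)$ and $\rho_*\in(w-1,w)$ be the values of $s_{i-2}$ at $q_{\nu,p}$ and at $v_0$. We have $\rho_*\ne\rho_{w-1}$, because $z_\nu(v_0)\neq0$.

Linear forms on $\mathbb R^w/E$ correspond to continuous piecewise linear functions $G$ on $[1,w]$ that have integer breakpoints and vanish on $[1,2]$. Such a function is determined, from left to right, by arbitrary values at $\rho_2,\dots,\rho_{w-1}$. This proves the basis claim.

Now take $G$ equal to 1 at $\rho_p$ and to 0 at the other points $\rho_{p'}$. It vanishes on $[1,p]$ and is nonzero at every integer larger than $p$. Its only zero in $[w-1,w]$ is therefore $\rho_{w-1}$, or $w-1$ if $p=w-1$. Hence $G(\rho_*)\ne0$, which proves $(\ast)$.

*Step 3: perturbation.* Perturb the weights slightly, keeping the biases zero. Slide each probe along $e_1$ so that its neuron still vanishes. The independence and nonvanishing statements of Step 2 persist, as do the memberships in $E$. We choose a rational perturbation $\theta^1$ such that, in addition:

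- no other neuron vanishes at a probe of $\nu$;
- the derivative $\gamma_\nu$ of the network output with respect to the output of $\nu$ is nonzero at the probes of $\nu$ and at $v_0$.

These conditions are open and dense. Indeed, every layer has an active neuron at the points concerned, and the weights of later layers do not move a probe. A vanishing later preactivation can thus be made nonzero by changing one of its weights. Once none vanishes, $\gamma_\nu$ is locally a sum of distinct monomials over a nonempty set of active paths. This establishes property 1.

*Step 4: scaling the probes.* The network is positively homogeneous, so positive multiples of probes are again probes. Put $q_{\nu,0}=q_{\nu,1}$ and $y_0=y_1$. The points $q_j$ will be $\lambda_{\nu,p}q_{\nu,p}$ for $0\le p<w$, with positive rational scales satisfying $\lambda_{\nu,0}\ne\lambda_{\nu,1}$.

The $w$ vectors $(\lambda_{\nu,p}y_p,1)$ are independent, and each $dt_j$ is a nonzero multiple of the corresponding $dz_\nu(q_j)$. Lemma D.2 and the independence of the $a_k(v_l)$ give property 2. In particular, there is a unique relation
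$$dF_0=\sum_{l\ge1}\alpha_l\,dF_l+\sum_{\nu,p}u_{\nu,p}\,dz_\nu(\lambda_{\nu,p}q_{\nu,p}) \tag{2}$$
on the slice. All its terms vanish on the rescaling directions, so it holds on all of $\Theta$.

The components of (2) along the output weights determine the $\alpha_l$. We choose the scales layer by layer, from last to first. Dropping the index $\nu$, the components along the incoming weights and bias of $\nu$ read
$$\sum_{p=0}^{w-1}u_p\,(\lambda_py_p,1)=\gamma_\nu(v_0)\,(y_*,0)+r_\nu .$$
Here $r_\nu\in E\times\mathbb R$ depends only on the choices for later layers. Write the right side as $(\sum_{p\ge1}\beta_py_p,\beta)$. By $(\ast)$, $u_p=\beta_p/\lambda_p\ne0$ for $p\ge2$. The remaining equations are
$$\lambda_0u_0+\lambda_1u_1=\beta_1,\qquad u_0+u_1=\beta':=\beta-\sum_{p\ge2}\beta_p/\lambda_p .$$
If $w\ge3$, choose $\lambda_2,\dots,\lambda_{w-1}$ so that $\beta'\ne0$. Then choose distinct $\lambda_0,\lambda_1$, both different from $\beta_1/\beta'$. This makes $u_0$ and $u_1$ nonzero.

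The case $w=2$ occurs only in the first layer when $n=2$, and accounts for $2w_1$ probes. Property 3 follows. ∎

### B.2 Excluding all other networks

For $\theta$ near $\theta^1$, the activation pattern at $\Lambda v_l$ is the same for all $\Lambda\ge1$. Therefore
$$f_\theta(\Lambda v_l)=\Lambda F_l(\theta)+G_l(\theta), \tag{3}$$
where $G_l$ is a polynomial. In particular, $F_l(\theta)=f_\theta(2v_l)-f_\theta(v_l)$. The position $t_j(\theta)$ is also a rational function of finitely many values of $f_\theta$: take two fixed points on each side of the kink and intersect the two lines.

So the coordinates of Proposition B.1 equal $\Psi(f_\theta|_{X_0})$ for a finite set $X_0\subset\mathbb Q^n$ and a rational map $\Psi$. Apply Lemma 3.1 with $d=W$, with $\theta(\cdot)$ the inverse of the coordinate map, and with
$$Z=\{(\Psi(f_{\theta'}|_{X_0}),\theta'):\theta'\text{ lies in a chart and }\Psi\text{ is defined}\}.$$
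Choose $t^0\in B'$ so that $\theta^0=\theta(t^0)$ is rational. Put $f_0=f_{\theta^0}$, and add $X_0$ to $X$. Part 1 of the lemma gives:

**(R)** If $g$ is computed by any network of architecture $A$ and $\max_X|g-f_0|$ is small enough, then $g=f_\theta$ for some $\theta$ in the slice with $\|\theta-\theta^0\|=O(\max_X|g-f_0|)$.

We may take $\theta^0$ so close to $\theta^1$ that property 3 holds there. Shift each $q_j$ so that $t_j(\theta^0)=0$. Reorder the probes, and replace the direction $e_1$ at $q_j$ by a rational multiple $d_j$, so that $u_j:=\partial F_0/\partial t_j(\theta^0)$ equals 1 for $j\le m$ and satisfies $|u_j|\le1$ for $j>m$. All these objects depend only on $A$ and are built into the reduction.

### B.3 Proof of Theorem 3.2

Let $S_1,\dots,S_m$ be sets of at most $M$ integers of absolute value at most $N$. We may assume that $N\ge M$ and that $N$ is large. We construct $O(M)$ data points for which (1) is feasible exactly when there are $s_j\in S_j$ with $\sum_js_j=0$.

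Put $S_j=\{0\}$ for $m<j\le H$, and let $\varepsilon=N^{-4}$. Define
$$\Phi_j(\tau)=\sigma\big(1-4H\operatorname{dist}(\tau,S_j)\big).$$
This function has at most $3M$ breakpoints $\xi$, with slope jumps $\omega_{j,\xi}=O(1)$. It has compact support, so $\sum_\xi\omega_{j,\xi}=\sum_\xi\omega_{j,\xi}\,\xi=0$, and
$$\sum_\xi\omega_{j,\xi}\,\sigma(\xi-\tau)=\sum_\xi\omega_{j,\xi}\,\sigma(\tau-\xi)=\Phi_j(\tau). \tag{4}$$
Let $J_j(\theta)\neq0$ be the slope jump of $t\mapsto f_\theta(q_j+td_j)$ at $t_j(\theta)$, and put $J=\min_j|J_j(\theta^0)|$.

*The data* consist of:

- the points of $X$, labelled by $f_0$;
- the distant points $v_l/\varepsilon$ for $0\le l\le w_k$, labelled by $f_0$;
- for each $j$ and each breakpoint $\xi$ of $\Phi_j$, the point $x=q_j+\varepsilon^2\xi d_j$, with label $f_0(x)+\varepsilon\,\omega_{j,\xi}\operatorname{sgn}J_j(\theta^0)$.

Expand the squares and use (4). For $\theta$ near $\theta^0$ this gives
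$$\mathcal R(\theta)=C+\sum_{i=1}^D\big(f_\theta(x_i)-f_0(x_i)\big)^2-2\varepsilon^3\sum_j|J_j(\theta)|\,\Phi_j\big(t_j(\theta)/\varepsilon^2\big), \tag{5}$$
where
$$C=\varepsilon^2\sum_{j,\xi}\omega_{j,\xi}^2+2\varepsilon^3\sum_j|J_j(\theta^0)|\,\Phi_j(0)=O(\varepsilon^2M).$$
Set $T=C-2\varepsilon^3\sum_j|J_j(\theta^0)|+\varepsilon^3J$. The instance has $L=O(\log N)$.

*Completeness.* Suppose that $\sum_js_j=0$. Take the $\theta$ with $t_j=\varepsilon^2s_j$ and with $F_1,\dots,F_{w_k}$ as at $\theta^0$. Then $\|\theta-\theta^0\|=O(\varepsilon^2N)$. The first-order change in $F_0$ is zero, so $F_0$ changes by $O(\varepsilon^4N^2)$.

Using (3) at the distant points, we get $f_\theta(x_i)-f_0(x_i)=O(\varepsilon^2N)$ at every data point. The sum of squares in (5) is therefore $O(\varepsilon^4N^3)=o(\varepsilon^3)$. Every $\Phi_j$ equals 1, and $J_j(\theta)=J_j(\theta^0)+o(1)$. Hence $\mathcal R(\theta)\le T$.

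*Soundness.* Suppose that some network has risk at most $T$. Its errors on $X$ are $O(\varepsilon\sqrt M)=o(1)$. By (R), it computes $f_\theta$ for some $\theta=\theta^0+o(1)$ in the slice. Then (5) yields
$$\sum_i\big(f_\theta(x_i)-f_0(x_i)\big)^2+2\varepsilon^3\sum_j|J_j(\theta^0)|\big(1-\Phi_j(t_j/\varepsilon^2)\big)\le\varepsilon^3(J+o(1)).$$
All terms on the left are nonnegative. So every $\Phi_j(t_j/\varepsilon^2)$ is positive, and there are $s_j\in S_j$ with $|t_j/\varepsilon^2-s_j|<1/(4H)$.

Also, $f_\theta-f_0=O(\varepsilon^{3/2})$ on the data. By (R), $\|\theta-\theta^0\|=O(\varepsilon^{3/2})$. By (3), $F_l(\theta)-F_l(\theta^0)=O(\varepsilon^{5/2})$ for all $l\ge0$. Taylor expansion of $F_0$ now gives $\sum_ju_jt_j=O(\varepsilon^{5/2})$. Thus the integer $\sum_js_j$ has absolute value at most $1/4+o(1)$, and it is zero.

*The exponent.* Given a Subset Sum instance with $r$ integers, split them into $m$ groups of size at most $\lceil r/m\rceil$. Let $S_j$ list the subset sums of group $j$, and subtract the target from each element of $S_1$. Then $M=2^{\lceil r/m\rceil}$ and $L=O(r)$. A training algorithm with running time $D^e\mathrm{poly}(L)$, where $e\ge1$, solves the instance in time $2^{er/m}\mathrm{poly}(r)$. Hence $e\ge c_0m\ge c_0W/2$. The upper bound is Theorem 2.1. ∎

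## C Lower Bound for Separable Data

### C.1 A network whose neurons can be addressed

In every layer $0,\dots,k$, call the first 19 units *carriers* and the others *switches*. Write the input as $x=(p,x')$, and view $p\in\mathbb R^{19}$ as a polynomial of degree at most 18. Treat the output as a further neuron $o$, with $z_o=f$.

For a set $\pi$ of hidden switches, a superscript $\pi$ refers to the frozen network in which all hidden carriers and the switches in $\pi$ are on, and all other hidden switches are off. Let $\gamma_\nu^\pi$ be the derivative of its output with respect to the output of $\nu$.

**Lemma C.1.** There are a rational $\theta^1$, a neighbourhood $U$ of it, and a rational $b>0$ such that the following hold for all $\theta\in U$ and all $\pi$.

1. Let $I$ be a set of at most nine neurons, possibly including $o$. The linear parts of the maps $p\mapsto z_\nu^\pi$, $\nu\in I$, are independent. Given $\zeta\in[-b,b]^I$ and $\|x'\|_\infty\le b$, there is a $p$ with $z_\nu^\pi=\zeta_\nu$ for all $\nu\in I$, such that hidden carriers outside $I$ have $z^\pi_\nu>b$ and hidden switches outside $I$ have $z^\pi_\nu<-b$. This $p$ can be taken to be an affine function of $(\zeta,x')$, with rational coefficients when $\theta$ is rational.
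2. We have $\gamma^\pi_\nu>b$ for hidden switches, and $|\gamma^\pi_\nu|>b$ for hidden carriers.
3. For fixed $x'$, the frozen map from $p$ to the carriers of any layer is an affine bijection.

**Proof.** Assign distinct rationals $\xi_\nu$ to the hidden neurons and to $o$. Define $\theta^*$ as follows. All biases, and all weights leaving switches, are zero. The weights leaving carriers are chosen by Lagrange interpolation so that
$$z^\pi_\nu=-p(\xi_\nu)\ \text{ for hidden carriers},\qquad z^\pi_\nu=p(\xi_\nu)\ \text{ for hidden switches and for }o.$$
These formulas do not depend on $\pi$ or $x'$. They give part 3 and the independence in part 1.

The polynomial $p_I(\xi)=-\prod_{\nu\in I}(\xi-\xi_\nu)^2$ makes the preactivations in $I$ zero. It makes the other hidden carriers positive and the other hidden switches negative. The linear system in part 1 has full row rank. So for $\theta$ near $\theta^*$ and small $\zeta,x'$, it has a solution near $p_I$, obtained by solving for a fixed set of $|I|$ coordinates. Thus parts 1 and 3 hold near $\theta^*$.

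At $\theta^*$, the derivative $\gamma^*_\nu$ for a carrier is, up to sign, a Lagrange basis polynomial evaluated at $\xi_o$. It is therefore nonzero. Obtain $\theta^1$ by giving each hidden switch the weight $\epsilon\gamma^*_\nu$ into each carrier $\nu$ of the next layer. Switches of layer $k$ get output weight $\epsilon$. The derivative for a switch is then $\epsilon\sum_\nu(\gamma^*_\nu)^2+O(\epsilon^2)$, or $\epsilon$ in layer $k$. Fix a small rational $\epsilon>0$, and then take $U$ and $b$ small. ∎

In layer $i$, let $g_i=\lfloor(w_i-19)/8\rfloor\ge w_i/34$. For each of two colours, red and blue, designate $g_i$ switches as *targets* and $g_i$ triples of switches as *sources*. All these sets are disjoint.

A *block* consists of a hidden target and a source triple of the same colour in the preceding layer. It has three weights. The number of blocks of each colour is
$$m=\sum_{i=1}^kg_{i-1}g_i\ge (W-w_k)/34^2\ge W/1200 .$$
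Let $V\subset\Theta$ be the coordinate subspace of all block weights. Take a reduced slice through $\theta^1$ (Appendix D) whose fixed weights all leave carriers. It has dimension $W-1$, and its direction space contains $V$.

### C.2 Excluding all other networks

A *regular zero* is an input at which $f=0$, $\partial f/\partial p\ne0$, and no hidden neuron vanishes. It is *safe* if no block has both an active target and a source with nonzero output. At a safe point, small changes of the block weights do not affect $f$.

**Lemma C.2.** At $\theta^1$ there are rational regular zeros $q_1,\dots,q_{W-1}$ whose differentials $df(q_j)$ are independent on the reduced slice, and of which $W-1-\dim V$ are safe.

**Proof.** We first construct probes for Lemma D.2, all with $f=0$. Unless stated otherwise, $x'=0$, the hidden carriers are active and the hidden switches are strictly negative. For a hidden neuron $\nu$ in layer $i$, Lemma C.1 provides the following points with $z_\nu=f=0$.

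- There are 18 affinely independent points, since the two equations define a flat of dimension 17 in the space of $p$.
- There is a point at which one other switch $\nu'$ of layer $i$ is active. There $f^\varnothing=-\gamma^\varnothing_{\nu'}z_{\nu'}\ne0$, so this point is outside that flat.
- For each switch $\mu$ of layer $i-1$, there is a point at which $\mu$ has positive output.

By part 3 of Lemma C.1, the resulting $w_{i-1}$ vectors $(a_{i-1},1)$ are independent.

For the output, take 18 zeros of $f$ whose carrier vectors in layer $k$ are linearly independent. For each switch of layer $k$, take one more zero at which that switch is active. These are safe regular zeros. By Lemma D.2, the $W-1$ forms $dz_\nu(q)$ attached to all these probes are independent.

Near a probe $q$ of a hidden neuron $\nu$, the network has the form $f^-+\gamma_\nu\sigma(z_\nu)$, where $f^-$ is frozen and $\gamma_\nu\ne0$. Put $f^+=f^-+\gamma_\nu z_\nu$. As functions of $p$, each of $f^\pm$ has linear part independent of that of $z_\nu$. So $q$ is a limit of rational regular zeros with the same $x'$, from each side of $z_\nu=0$. The span of their differentials is closed, and hence contains
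$$df^+(q)-df^-(q)=\gamma_\nu\,dz_\nu(q).$$
These nearby zeros are safe unless $q$ is of the third kind and the weight from $\mu$ to $\nu$ is a block weight. There are exactly $\dim V$ such exceptions.

So the differentials at safe zeros span a space of dimension at least $W-1-\dim V$, and those at all regular zeros span the whole dual space. Choose that many independent safe ones and extend them to a basis. ∎

Choose rational directions $d_j$ in the $p$ coordinates along which $f$ has nonzero derivative at $q_j$. For $\theta$ near $\theta^1$, let $t_j(\theta)$ be the nearby zero of $t\mapsto f_\theta(q_j+td_j)$. By Lemma C.2, the $t_j$ are local coordinates on the reduced slice. The safe $t_j$ do not depend on the block weights. Hence the safe $t_j$ and the block weights together form a second system of local coordinates.

Let $Z$ consist of the pairs $(t,\theta')$ such that $\theta'$ lies in a reduced chart and each $t_j$ is a boundary point of $\{s\in\mathbb R:f_{\theta'}(q_j+sd_j)>0\}$. This set is semialgebraic. Each $\theta'$ admits finitely many $t$, so $\dim Z\le W-1$.

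Apply Lemma 3.1, with $\theta(\cdot)$ the inverse of the first coordinate map. Choose $t^0\in B'$ so that $\theta^0=\theta(t^0)\in U$ is rational, and put $f_0=f_{\theta^0}$.

Let $M$ be a large integer and $\rho>0$ a small rational constant. Put $\rho_j=M^{-8}$ for safe $j$, and $\rho_j=\rho$ otherwise. The *anchor points* are the points $q_j+(t^0_j\pm\rho_j)d_j$ and the points of $X$ at which $f_0\ne0$. Label them by the sign of $f_0$.

**Lemma C.3.**

1. If $v\in V$ and $\|v\|=O(1/M)$, then $f_{\theta^0+v}$ separates the anchor points with margin $\Omega(M^{-8})$.
2. Suppose that some network of architecture $A$ separates a data set that contains the anchor points and lies in a fixed bounded region. Then there is a $v\in V$ with $\|v\|=O(\rho)$ such that $y_if_{\theta^0+v}(x_i)\ge-O(M^{-8})$ for all $i$.

**Proof.** For part 1, the safe zeros do not move, the other zeros move by $O(1/M)$, and the nonzero signs on $X$ persist.

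For part 2, normalize the network to $\theta'$ in a reduced chart. It takes opposite signs at the two anchor points on the $j$-th line. So there is a $t$ with $(t,\theta')\in Z$ and $|t_j-t_j^0|\le\rho_j$ for all $j$. For small $\rho$ we have $t\in B'$. Part 2 of Lemma 3.1 gives $f_{\theta'}f_{\theta(t)}\ge0$ everywhere, and hence $y_if_{\theta(t)}(x_i)\ge0$.

Let $v$ be the $V$-component of $\theta(t)-\theta^0$. In the second coordinate system, $\theta(t)$ and $\theta^0+v$ differ by at most $M^{-8}$ in each coordinate. The claim follows because $f_\theta(x)$ is locally Lipschitz in $\theta$, uniformly for bounded $x$. ∎

### C.3 Proof of Theorem 3.3

Split the $r$ vertices of a graph into $m$ groups of equal size, adding isolated vertices if needed. Number the colourings of each group by $[M]$, where $M=3^{\lceil r/m\rceil}$. A proper colouring is a choice $(a_1,\dots,a_m)\in[M]^m$ that avoids a list of forbidden pairs of the form "$a_j=a$ and $a_{j'}=a'$". We allow $j=j'$.

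We first express this condition in terms of points $\tau_1,\dots,\tau_m,\tau_1',\dots,\tau_m'\in\mathbb R^2$. A *clause* consists of indices $j,j'$ and a pair $(h;h')$ of affine functions on $\mathbb R^2$. Its *value* is $\max\{h(\tau_j),h'(\tau'_{j'})\}$. Put $\varepsilon=1/(4M)$.

**Lemma C.4.** One can list $O(M^2)$ clauses with integer coefficients, with linear coefficients at most $2M$ in absolute value and constant terms $O(M^2)$, such that the following hold.

1. For a proper colouring, the points $\tau_j=\tau_j'=(a_j,a_j^2)$ give every clause a nonnegative value. All values of $h$ and $h'$ at these points are $O(M^2)$.
2. If some points give every clause a value greater than $-\varepsilon$, then a proper colouring exists.

**Proof.** Write $(\alpha,\beta)$ for the coordinates of $\mathbb R^2$. For each $j=j'$, take the clauses $(\alpha-1;-1)$ and $(M-\alpha;-1)$. For each $a\in[M]$, also take
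$$(a-1-\alpha;\ \alpha-a),\quad(a-1-\alpha;\ \beta-a^2),\quad(\alpha-a-1;\ a-\alpha),\quad(\alpha-a-1;\ a^2-\beta),$$
and the four clauses obtained by exchanging $h$ and $h'$. For each forbidden pair, take $(h_a;h_{a'})$, where $h_a=\beta-2a\alpha+a^2-1$. Part 1 is immediate, since $h_a(a_j,a_j^2)=(a_j-a)^2-1$.

For part 2, let $a_j$ be an integer nearest to the first coordinate of $\tau_j$. The first two clauses give $a_j\in[M]$. In the four displayed clauses with $a=a_j$, the first function is at most $-1/2$ at $\tau_j$. So $\tau_j'$ is within $\varepsilon$ of $(a_j,a_j^2)$ in each coordinate. The exchanged clauses then give the same for $\tau_j$.

If $(a_1,\dots,a_m)$ contained a forbidden pair, the clause of that pair would have value at most $-1+(2M+1)\varepsilon\le-\varepsilon$. ∎

*The data.* Put $\delta=M^{-3}$ and $\kappa=M^{-7}$. For $v\in V$, write the three entries of $v$ in a block as
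$$\delta\,(\alpha,\ \beta,\ s-\alpha-\beta).$$
The pair $(\alpha,\beta)$ represents $\tau_j$ in the $j$-th red block and $\tau_j'$ in the $j$-th blue block. We call $s$ the *surplus* of the block.

To the anchor points we add two kinds of points, both supplied by Lemma C.1 at $\theta^0$. Outputs of sources in the input layer are prescribed through $x'$, whose other coordinates are zero.

**(a) One point with label $-1$ for each block.** Let $\pi$ contain the target and the hidden sources of the block. Prescribe the value $b$ for the three sources and the target, and $f^\pi=-\kappa$. For small $v$ the network follows this pattern, so
$$f_{\theta^0+v}=-\kappa+\gamma\,b\,\delta s,\qquad\text{with }\gamma>b. \tag{6}$$

**(b) One point with label $+1$ for each clause.** It involves red block $j$ and blue block $j'$. Let $\pi$ contain their hidden sources, but not their targets. If $h=h_1\alpha+h_2\beta+h_0$, prescribe the red source outputs and the frozen red target preactivation as
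$$M^{-2}(h_1+3M,\ h_2+3M,\ 3M)\qquad\text{and}\qquad\delta M^{-2}(h_0+\varepsilon/2).$$
Do the same for the blue block with $h'$, and prescribe $f^\pi=-\kappa$. At most nine neurons are involved. All six source outputs lie in $[1/M,5/M]$.

Consider a point of type (b), and pass from $\theta^0$ to $\theta^0+v$. Every target is off in the frozen network, so only target preactivations change, each by $O(\|v\|)$. No block joins a source of one colour to a target of the other. The frozen preactivations of the two selected targets are therefore
$$z=\delta M^{-2}\big(h(\tau_j)+\varepsilon/2+3Ms\big),\qquad z'=\delta M^{-2}\big(h'(\tau'_{j'})+\varepsilon/2+3Ms'\big), \tag{7}$$
where $s,s'$ are the two surpluses. All other targets stay negative when $v$ is small.

*Soundness.* Suppose that the data are separable, and take $v$ from Lemma C.3. By (6), every surplus is at most $O(\kappa/\delta)=O(M^{-4})$. Thus $3Ms\le\varepsilon/2$ for large $M$.

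Suppose that $z\le0$ and $z'\le0$ at a clause point. Then the true network agrees with the frozen one and outputs $-\kappa=-M^{-7}$, which contradicts Lemma C.3. So $z>0$ or $z'>0$. By (7), every clause has value greater than $-\varepsilon$. Lemma C.4 gives a proper colouring.

*Completeness.* Given a proper colouring, take $\tau_j=\tau_j'=(a_j,a_j^2)$ and all surpluses zero. Then $\|v\|=O(1/M)$. Lemma C.3 handles the anchor points, and (6) handles the points of type (a).

At a clause point, (7) gives $|z|,|z'|=O(\delta)$ and $\max\{z,z'\}\ge M^{-6}/8$. Switching on the two targets changes every preactivation by $O(\delta)=o(1/M)$, so all other hidden neurons keep their states.

Exchanging the names of the colours if necessary, assume that the red target is not in a later layer than the blue one. Then
$$f_{\theta^0+v}=-\kappa+\gamma\,\sigma(z)+\gamma'\,\sigma\big(z'+\lambda\sigma(z)\big).$$
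Here $\gamma,\gamma'>b$, and $\lambda=O(1)$ is the frozen derivative of the blue preactivation with respect to the red output. Since $\sigma(z')\le\sigma(z'+\lambda\sigma(z))+|\lambda|\sigma(z)$, we get
$$f_{\theta^0+v}\ge-\kappa+\frac{b}{1+|\lambda|}\max\{z,z'\}=\Omega(M^{-6}).$$
So the data are separable, with bounded parameters and margin $\Omega(M^{-8})$.

*The exponent.* After repeating points if necessary, $D=\Theta(M^2)$. The points are bounded, have $L=O(\log M)$, and can be computed in time $M^2\mathrm{poly}(r)$. An algorithm with running time $D^e\mathrm{poly}(L)$, where $e\ge1$, therefore decides 3-Colouring in time $3^{2er/m}\mathrm{poly}(r)$. Hence
$$e\ge\frac{c_0m}{2\log_23}\ge\frac{c_0W}{4000}.$$
The upper bound is Theorem 2.1. ∎

## D Auxiliary Lemmas

To *rescale* a hidden neuron is to multiply its incoming weights and bias by some $\lambda>0$ and to divide its outgoing weights by $\lambda$. This does not change $f_\theta$.

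A *chart* is an affine subspace of $\Theta$ obtained by fixing one incoming parameter of each hidden neuron to $+1$ or $-1$. There are finitely many charts, each of dimension $W$. A *reduced chart* also fixes one output weight to $\pm1$, and has dimension $W-1$.

**Lemma D.1.** Every function computed by $A$ is computed in some chart. Every nonzero such function is a positive multiple of one computed in a reduced chart.

**Proof.** Go through the layers in order. If a neuron has a nonzero incoming parameter, rescale so that this parameter is $\pm1$. Otherwise the neuron outputs zero, and we may set its bias to $-1$. For the second claim, divide the output weights by the absolute value of a nonzero one. ∎

A *slice* through $\theta$ fixes one nonzero incoming weight of each hidden neuron at its value in $\theta$. A *reduced slice* also fixes one nonzero output weight. The infinitesimal rescalings act on the fixed hidden weights by a triangular matrix with nonzero diagonal. They therefore span a complement of the direction space of a slice.

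**Lemma D.2.** Suppose that each hidden neuron $\nu$, in layer $i$, has $w_{i-1}$ points $q$ such that $z_\nu(q)=0$, no neuron of an earlier layer vanishes at $q$, and the vectors $(a_{i-1}(q),1)$ are independent. Then the $W-w_k$ forms $dz_\nu(q)$ are a basis of the linear forms in the free hidden parameters of a slice.

Suppose further that $f$ has $w_k-1$ zeros at which no hidden neuron vanishes and the vectors $a_k$ are independent. Adding the forms $df$ at these zeros gives a basis of the linear forms on a reduced slice.

**Proof.** Order the neurons by layer. The matrix of the forms is block triangular. The diagonal block of $\nu$ has rows $(a_{i-1}(q),1)$, with the fixed coordinate deleted. Before deletion, these rows are a basis of the orthogonal complement of the parameter vector of $\nu$. That vector is nonzero in the deleted coordinate, so deletion is injective on its orthogonal complement. Hence the block is invertible. The same argument applies to the output, with rows $a_k(q)$. ∎

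**Proof of Lemma 3.1.** Take a cylindrical decomposition of $\mathbb R^d\times\Theta$ adapted to $Z$ (Basu, Pollack and Roy, 2006, Chapter 5). Some open cell of the induced decomposition of $\mathbb R^d$ meets $B$. Let $B'$ be the intersection.

The cells of $Z$ above this open cell have dimension at most $d$, so each is the graph of a continuous map. Thus there are finitely many continuous maps $\phi_1,\dots,\phi_s:B'\to\Theta$ such that every $(t,\theta')\in Z$ with $t\in B'$ has $\theta'=\phi_i(t)$ for some $i$. We treat these maps in turn, shrinking $B'$ and enlarging $X$.

*Part 1.* If $f_{\phi_i(t)}=f_{\theta(t)}$ for all $t\in B'$, there is nothing to do. Otherwise the two functions differ for some $t$, and by continuity they differ at a rational point $x$. Add $x$ to $X$. Shrink $B'$ around $t$ so that the values $f_{\phi_i(\cdot)}(x)$ and $f_{\theta(\cdot)}(x)$ stay in two disjoint compact intervals. Take $\eta$ smaller than the distance between these intervals. Then $\theta'=\phi_i(t)$ never satisfies the hypothesis of part 1.

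*Part 2.* If $f_{\phi_i(t)}f_{\theta(t)}\ge0$ everywhere for all $t\in B'$, there is nothing to do. Otherwise the product is negative for some $t$ at some rational point $x$. Add $x$ to $X$, and shrink $B'$ so that both factors keep their signs at $x$. Then $\theta'=\phi_i(t)$ never satisfies the hypothesis of part 2.

Later shrinking preserves what has been established, and the process ends after $2s$ steps. ∎
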